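# Mesh-Induced Trapping and Lower Bounds for the Semi-Discrete WaveHoltz Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rate of the semi-discrete WaveHoltz iteration is set by a gap $\varepsilon$ between the spectrum of the discretization matrix and $\pm i\omega$. For open problems without trapped rays one expects $\varepsilon\gtrsim1/\omega$ and $O(\omega)$ iterations. We show that stability and resolution do not guarantee this. We discretize the constant coefficient wave equation on a square with two impedance sides by the central flux discontinuous Galerkin method of even degree $P\ge2$. We construct a fixed smooth mesh map, arbitrarily close to the identity in $C^1$, that traps parasitic waves. Suppose $\omega^{-\kappa_2}\le h\le\omega^{-\kappa_1}$ for some $1<\kappa_1<\kappa_2$. Then at every large frequency, for worst-case data, the fixed point iteration needs at least $c\min\{h^{-2},\omega^4\}$ steps and GMRES at least $c\min\{h^{-1},\omega^2\}$. On the undeformed mesh we prove $\varepsilon\gtrsim1/\omega$. For every smooth deformation of the interior we prove $\varepsilon\gtrsim\omega^{-4}$ at most frequencies, so the exponent four is sharp for the gap.

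## 1. Introduction

Time-harmonic waves in a homogeneous medium are described by the Helmholtz equation
$$\Delta\hat u+\omega^2\hat u=f .$$
At high frequency its discretizations are large and indefinite. The main question about an iterative solver is then how the number of iterations grows with $\omega$.

The WaveHoltz method of Appelö, Garcia and Runborg [1] solves the wave equation for one period, filters the result in time, and repeats. For closed cavities in $d$ dimensions, Weyl's law suggests about $\omega^{2d}$ fixed point iterations, or $\omega^d$ with Krylov acceleration [1, 2]. For open problems without trapped rays, computations show only $O(\omega)$ iterations. Convergence was proved for one-dimensional impedance problems in [3] and, for the real part of the solution, on $\mathbb R^d$ in [4].

Rotem, Runborg and Appelö [5] proved convergence for stable semi-discretizations and expressed the rate through a parabolic spectral gap $\varepsilon$. They observe that a resonance-free strip gives $\varepsilon\gtrsim1/\omega$. They also note that the matrix has spurious eigenvalues, but their experiments still show $O(\omega)$ iterations. The spectra of open problems, and of one-dimensional difference schemes for them, are studied further in [6]. The effect of physical trapping on GMRES is studied in [7].

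One would like to strengthen [5] to say that a stable, well resolved discretization of a nontrapping problem has $\varepsilon\gtrsim1/\omega$. We show that this is false. The example combines the central flux discontinuous Galerkin (DG) scheme of [5], in even degree, with the two-dimensional test problem of that paper. On a Cartesian mesh the expected gap holds. After a small smooth deformation, and on sufficiently fine meshes, the gap is $O(\omega^{-4})$ at every large frequency. This is the size predicted for a closed cavity.

The cause is a family of parasitic waves. Such waves are classical for centered differences [8] and for DG methods [9, 10]. It is also known that nonuniform grids can trap numerical waves [11], even in closed two-dimensional loops [12]. Those trapped waves have frequency of order $1/h$, which the WaveHoltz filter damps quickly when $\omega h$ is small. The waves constructed here have frequency close to $\omega$ and remain trapped as $\omega h\to0$. They follow the geodesics of a Riemannian metric determined by the directions of the mesh lines. We choose the mesh so that this metric contains a band of constant positive curvature.

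The proofs use several established techniques: formal block diagonalization [13], averaging and quasimodes on invariant tori [14, 15, 16], and a resolvent estimate of Davies–Simon type [17].

Section 2 defines the scheme, the iteration and the parasitic metric. Section 3 states the results and proves them, with the supporting lemmas placed last.

## 2. The Discrete Problem

### 2.1. The Central Flux Discretization

Let $\Omega=(-1,1)^2$ and consider
$$p_t+\nabla\cdot\mathbf u=0,\qquad \mathbf u_t+\nabla p=0 .$$
On the sides $x_1=-1$ and $x_2=-1$, denoted $\Gamma_N$, we impose $\mathbf u\cdot\mathbf n=0$. On the other two sides, denoted $\Gamma_I$, we impose $p=\mathbf u\cdot\mathbf n$. No ray is trapped: within time $4\sqrt2$, each ray meets $\Gamma_I$ at an angle of at most $45^\circ$ to the normal.

A *mesh map* is a smooth diffeomorphism $x=X(\xi)$ of $\overline\Omega$ that equals the identity near $\partial\Omega$. For $2/h\in\mathbb N$, the elements $K$ are the images under $X$ of the Cartesian squares of side $h$. The space $V_h$ consists of the functions that, on each square, are polynomials of degree at most $P$ in each of $\xi_1,\xi_2$. **Throughout, $P\ge2$ is even.**

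Integrals are either all exact or all evaluated by the $(P+1)$-point Legendre–Gauss–Lobatto (LGL) rule in $\xi$. The results hold for either choice. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the resulting $L^2(\Omega)$ inner product and norm.

Define the discrete gradient $G:V_h\to V_h^2$ by
$$(Gp,\mathbf v)=\sum_K\Big(\int_K\nabla p\cdot\bar{\mathbf v}+\int_{\partial K}(p^\sharp-p)\,\bar{\mathbf v}\cdot\mathbf n\Big).$$
Here $p^\sharp$ is the average of the two traces on interior edges, $p$ on $\Gamma_N$, and $p/2$ on $\Gamma_I$. Define $B_1$ and $B_2$ by
$$(B_1p,q)=\tfrac12\int_{\Gamma_I}p\bar q,\qquad (B_2\mathbf u,\mathbf v)=\tfrac12\int_{\Gamma_I}(\mathbf u\cdot\mathbf n)(\bar{\mathbf v}\cdot\mathbf n).$$
The scheme for $w=(p,\mathbf u)$ is $w_t=Aw$, where
$$A=\begin{pmatrix}-B_1&G^*\\-G&-B_2\end{pmatrix}.$$
This is the DG method with central fluxes in the interior and the characteristic flux $(p+\mathbf u\cdot\mathbf n)/2$ on $\Gamma_I$. The matrix $A$ is real, and
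$$\Re(Aw,w)\le0. \tag{1}$$

### 2.2. The WaveHoltz Iteration

We recall the setting of [5]. The discrete Helmholtz equation is $(A-i\omega)\hat w^\star=F$. One iteration solves $w_t=Aw-Fe^{i\omega t}$ with $w(0)=\hat w^{(n)}$ and sets
$$\hat w^{(n+1)}=\frac2T\int_0^T\Big(\cos\omega t-\frac14\Big)w(t)\,dt=\mathcal S\hat w^{(n)}+\pi_0,\qquad T=\frac{2\pi}\omega .$$
Here $\pi_0=(I-\mathcal S)\hat w^\star$ and
$$\mathcal S=\hat\beta(A/\omega),\qquad \hat\beta(z)=\frac1\pi\int_0^{2\pi}\Big(\cos t-\frac14\Big)e^{zt}\,dt .$$
The function $\hat\beta$ is entire, with $\hat\beta(i)=1$ and $\hat\beta'(i)=\pi$. The gap is
$$\varepsilon=\min_{\lambda\in\operatorname{spec}A}\ \min_\pm\Big(\frac{|\Re\lambda|}\omega+\alpha\Big|\frac{\Im\lambda}\omega\pm1\Big|^2\Big),\qquad \alpha=\frac{2\pi^2-3}{12\pi}.$$
By [5, Lemma 2], the spectral radius of $\mathcal S$ is at most $\max\{1-\varepsilon,1-\delta\}$ for a universal $\delta>0$. We always start from $\hat w^{(0)}=0$. GMRES is applied to $(I-\mathcal S)\hat w=\pi_0$.

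### 2.3. Parasitic Waves and Their Metric

In one dimension, map an element to $[-1,1]$. Let $\langle\cdot,\cdot\rangle$ be the inner product given by the chosen rule on the polynomials $\mathbb P_P$. If $Dv$ is the DG derivative of $v$ with fluxes $a_\pm$ at the two ends, then $q=\frac h2Dv$ satisfies
$$\langle q,\varphi\rangle=\langle v',\varphi\rangle+b_+\bar\varphi(1)+b_-\bar\varphi(-1)\quad(\varphi\in\mathbb P_P),\qquad b_\pm=\pm\big(a_\pm-v(\pm1)\big). \tag{2}$$
For the central flux, the pair $(a_+,b_+)$ of one element equals the pair $(a_-,b_-)$ of the next.

Let $L_P$ be the Legendre polynomial. The function equal to $(-1)^jL_P$ on element $j$ has zero DG derivative. On slow modulations of this function, $D$ acts as $-s\,d/dx$ (Lemma 1), where
$$s=\frac2{\langle L_P,L_P\rangle}=\begin{cases}2P+1&\text{for exact integration,}\\ P&\text{for the LGL rule.}\end{cases}$$
In two dimensions we use waves that are parasitic in $\xi_1$ and smooth in $\xi_2$. The *parasitic metric* $g$ is defined on covectors $k=k_1d\xi_1+k_2d\xi_2$ by
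$$|k|_g=|-s\,k_1\nabla\xi_1+k_2\nabla\xi_2|. \tag{3}$$
With $1$ in place of $-s$, this would be the Euclidean metric for every $X$. As it stands, it can be curved.

## 3. Lower Bounds for the Semi-Discrete Iteration

The stability assumption of [5] follows from (1). We use two further assumptions.

- **(H1)** (Resolution.) $\omega^{-\kappa_2}\le h\le\omega^{-\kappa_1}$, where $1<\kappa_1<\kappa_2$ are arbitrary fixed numbers.
- **(H2)** (Solvability.) The numbers $\pm i\omega$ are not eigenvalues of $A$.

Assumption (H1) covers every rule $\omega^{q+1}h^q=\text{const}$ with $q>0$. For a given mesh, (H2) excludes finitely many frequencies. Set
$$N_*=\min\{h^{-1},\omega^2\}.$$
The constants $c,C>0$ below never depend on $\omega$ or $h$.

**Theorem 1.** *Fix an even $P\ge2$, an integration rule, and $\eta>0$. There is a mesh map $X$ with $\|X-\mathrm{id}\|_{C^1}\le\eta$ and the following property. For all $\kappa_1,\kappa_2$ and $M$ there are $C$ and $\omega_0$ such that, if $\omega\ge\omega_0$ and (H1) holds, then $A$ has an eigenvalue $\lambda$ with*
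$$-\omega^{-M}\le\Re\lambda\le0,\qquad \Big|\frac{\Im\lambda}\omega-1\Big|\le\frac C{N_*}.$$
*In particular, $\varepsilon\le CN_*^{-2}$.*

Some comments are in order.

- One map $X$ serves for all frequencies and mesh sizes. The frequency is not tuned to a resonance.
- If the frequency is tuned, the gap is much smaller. Moving it to $\Im\lambda$, a change of size $o(1)$, gives $\varepsilon\le\omega^{-M}$.
- For $P=2$ and the rule $h^{5/2}\omega^{7/2}=10$ used in [5], the bound is $\varepsilon\le C\omega^{-14/5}$. For $h\le\omega^{-2}$ it is $\varepsilon\le C\omega^{-4}$.

The theorem gives lower bounds on the iteration count, whether or not $A$ is diagonalizable.

**Corollary 1.** *Let $X$ be as in Theorem 1. Assume (H1), (H2), and that $\omega$ is large.*

*(a) For some $F$, the fixed point iteration has relative error at least $1/2$ for all $n\le cN_*^2$.*

*(b) For some $F=(f,0)$ with $f$ supported in one element, it has relative residual $\|\mathcal S^n\pi_0\|/\|\pi_0\|\ge ch$ for all $n\le cN_*^2$.*

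*(c) For some $F$, GMRES has relative residual at least $1/2$ for all $n\le cN_*$.*

*Proof.* Take $\lambda$ from Theorem 1 with $M=3$, and put $\mu=\hat\beta(\lambda/\omega)$. Taylor expansion at $i$ gives $|\mu|\ge\Re\mu\ge1-CN_*^{-2}$. Hence $|\mu|^n\ge1/2$ for $n\le cN_*^2$. Part (a) follows by choosing $F$ so that $\hat w^\star$ is an eigenvector for $\lambda$.

For (b), let $v=(q,\mathbf v)$ be a unit eigenvector of $A^*$ for $\bar\lambda$. Pair its two equations with $q$ and $\mathbf v$ and take imaginary parts. This gives $\|q\|^2=\|\mathbf v\|^2=1/2$. There are $4/h^2$ elements, so the restriction of $q$ to one of them has norm at least $h/\sqrt8$. Let $f$ be this restriction, normalized. Then
$$|(\mathcal S^n\pi_0,v)|=|\mu|^n\Big|\frac{1-\mu}{\lambda-i\omega}\Big|\,|(F,v)|\ge\frac{ch}\omega .$$
By (1), the forced wave solution with zero initial data has norm at most $t\|F\|$. Hence $\|\pi_0\|\le C/\omega$, which proves (b).

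For (c), keep $h$ fixed, slightly enlarge the range in (H1), and apply Theorem 1 at frequencies in $[3\omega/4,5\omega/4]$. With $\Delta=C/N_*$ and $C\ge1$ large enough, we obtain eigenvalues $\lambda_j=i\omega y_j$ such that
$$|y_j-1-3j\Delta|\le\Delta,\qquad|\Re\lambda_j|\le\omega^{-5},\qquad\text{for } |3j\Delta|\le1/4 .$$
There are at most $\omega^2$ of them, and their imaginary parts differ by at least $1/\omega$. Let $v_j$ be unit eigenvectors. The Cauchy–Schwarz inequality for the semidefinite matrix $A+A^*$ gives
$$|\lambda_j+\bar\lambda_l|\,|(v_j,v_l)|=|((A+A^*)v_j,v_l)|\le2\omega^{-5}.$$
The Gram matrix of the $v_j$ is therefore $I+O(\omega^{-2})$ in operator norm.

Put $\mu_j=\hat\beta(iy_j)$. By Lemma 5, $|q(1)|\le\frac43\max_j|q(\mu_j)|$ for all polynomials $q$ of degree at most $cN_*$. As for normal matrices [18], duality now produces a single difficult right-hand side. By the Hahn–Banach theorem there are $c_j$ with $\sum|c_j|\le4/3$ and $q(1)=\sum c_jq(\mu_j)$ for all these $q$.

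The map $F\mapsto\pi_0$ is invertible by (H2), so we can arrange $\pi_0=\sum|c_j|^{1/2}v_j$. If $q(1)=1$, then
$$\frac{\|q(\mathcal S)\pi_0\|^2}{\|\pi_0\|^2}\ge(1-o(1))\frac{\sum|c_j||q(\mu_j)|^2}{\sum|c_j|}\ge\frac{1-o(1)}{(\sum|c_j|)^2}\ge\frac14 .$$
The residual after $n$ GMRES steps has this form with $\deg q\le n$. ∎

The second theorem shows that the deformation causes the small gap. It also shows that no mesh map gives a larger exponent at all frequencies.

**Theorem 2.** *Fix an even $P\ge2$ and an integration rule.*

*(a) If $X=\mathrm{id}$, $\omega$ is large and $\omega h\le c$, then $\varepsilon\ge c/\omega$.*

*(b) For any mesh map there are $c,h_0,\Lambda_0>0$ with the following property. If $h\le h_0$, $\Lambda\ge\Lambda_0$ and $0<\theta<1$, then $\varepsilon\ge c\,\theta^2\omega^{-4}$ for all $\omega\in[\Lambda,2\Lambda]$ outside a set of measure at most $\theta\Lambda$.*

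#### Scope of the Results

Corollary 1 concerns worst-case or concentrated data. We make no claim for smooth sources, which should excite parasitic waves only weakly. The threshold $\omega_0$ depends on $\eta$, and we have not estimated it. Theorem 2 bounds the asymptotic rate, not the transient phase.

The two-dimensional experiments in [5] use the upwind flux or a finite difference scheme, and are not covered by our results. For odd $P$, the kernel in the proof of Lemma 3 has dimension four instead of one, and that proof does not apply.

### 3.1. Proof of Theorem 1

Let $X$ be the map of Lemma 2, and let $M'$ be given. Apply Lemma 4 and then Lemma 3, with $N$ large. Since $\omega h\le\omega^{1-\kappa_1}$, we obtain $\tau\in\mathbb R$ and a nonzero $p\in V_h$, vanishing near $\partial\Omega$, such that
$$|\tau-\omega|\le C(\omega h+\omega^{-1})\le2C\omega/N_*,\qquad\|(G^*G-\tau^2)p\|\le\omega^{-M'}\|p\| .$$
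Set $w=(p,\frac i\tau Gp)$. The boundary operators vanish on $w$, so
$$(A-i\tau)w=\Big(\frac i\tau(G^*G-\tau^2)p,\ 0\Big),\qquad\|(A-i\tau)w\|\le\omega^{-M'}\|w\| .$$

Since $A$ need not be normal, we must still produce an eigenvalue. We use the triangular argument of [17]. Let $d$ be the distance from $i\tau$ to the spectrum, and suppose $d>0$. By (1), $Z=(i\tau-A)^{-1}$ has positive semidefinite Hermitian part. In a Schur basis $Z$ is upper triangular with $|Z_{jj}|\le1/d$. The $2\times2$ principal minors of its Hermitian part then give $|Z_{jl}|\le2/d$.

Hence $\|Z\|\le2m/d$, where $m=12(P+1)^2h^{-2}$ is the size of $A$. Since $\|Z\|\ge\omega^{M'}$, we get $d\le C\omega^{2\kappa_2-M'}$. Taking $M'$ large gives the eigenvalue. The bound on $\varepsilon$ is the case $M=3$. ∎

### 3.2. Proof of Theorem 2

Since $A$ is real, it suffices to consider the distance to $+i\omega$.

*Part (a).* Let $G_0$ and $B_0$ be the one-dimensional versions of $G$ and $B_1$. On the Cartesian mesh,
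$$G=(G_0\otimes I,\ I\otimes G_0),\qquad B_1=B_0\otimes I+I\otimes B_0,\qquad B_2=\operatorname{diag}(B_0\otimes I,\ I\otimes B_0).$$
Let $\lambda=-\nu+i\tau$ be an eigenvalue with $\omega/2\le\tau\le2\omega$ and $0\le\nu\le1$. It is enough to show that $\nu\ge c$.

Eliminating $\mathbf u$ shows that $\lambda$ is an eigenvalue of $Z\otimes I+I\otimes Z$, where $Z=-B_0-G_0^*(\lambda+B_0)^{-1}G_0$. Thus $\lambda=z_1+z_2$ with $z_1,z_2\in\operatorname{spec}Z$. Let $p_j$ be corresponding unit eigenvectors, and put $u_j=-(\lambda+B_0)^{-1}G_0p_j$. Then
$$z_jp_j=G_0^*u_j-B_0p_j,\qquad\lambda u_j=-G_0p_j-B_0u_j. \tag{4}$$
Taking inner products gives
$$z_j=-\bar\lambda\|u_j\|^2-e_j,\qquad e_j=\tfrac12\big(|p_j(1)|^2+|u_j(1)|^2\big).$$
Summing over $j$ yields $\|u_1\|^2+\|u_2\|^2=1$ and $e_1+e_2=2\nu$.

Choose $j$ with $\|u_j\|^2\ge1/2$. Then $\tau/2\le\Im z_j\le\tau$ and $|\Re z_j|\le2$. Hence $k=\sqrt{z_j\lambda}$ satisfies $c\omega\le|k|\le C\omega$ and $|\Re k|\le C$.

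By (4), each function $v=p_j\pm(\lambda/k)u_j$ satisfies (2) on every element with $q=\mp\frac12hk\,v$, and with central fluxes at interior nodes. On the last element, $|a_+|+|b_+|\le C\sqrt\nu$. Lemma 1(c), applied across at most $2/h$ elements, gives $\|v\|\le C\sqrt\nu$ for both signs. Therefore $1=\|p_j\|\le C\sqrt\nu$.

*Part (b).* We claim that the region
$$\mathcal R=\{\Re\lambda\ge-\Lambda^{-3},\ \ \Lambda/2\le\Im\lambda\le3\Lambda\}$$
contains at most $C\Lambda^2$ eigenvalues, counted with multiplicity.

Take any $n\le\Lambda^3$ of them and place them first in a Schur form. Let $\mathcal W$ be the span of the first $n$ Schur vectors. On $\mathcal W$ we have $A=i\operatorname{diag}(\Im\lambda_j)+E$, where $E$ is triangular with real diagonal. The Hermitian part of $E$ is negative semidefinite with trace at least $-1$. Its Frobenius norm is thus at most one, and so $\|E\|\le2$.

For $w=(p,\mathbf u)\in\mathcal W$ it follows that $\|Aw\|\le4\Lambda\|w\|$ and
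$$(\Lambda/2-2)\|w\|^2\le\Im(Aw,w)=2\Im(G^*\mathbf u-B_1p,\,p)\le8\Lambda\|w\|\|p\| .$$
Hence $\|w\|\le32\|p\|$ when $\Lambda\ge8$.

Let $G'p$ be $Gp$ with its $j$th component deleted on the elements adjacent to $x_j=1$, for $j=1,2$. The same deletion annihilates $B_2\mathbf u$, so $\|G'p\|\le\|Aw\|\le C\Lambda\|p\|$.

Let $D_j'$ be the operator of Lemma 1(d) acting in $\xi_j$. Freezing the metric terms on each element changes $G$ by an operator of norm $O(h)\cdot O(h^{-1})$. For small $h$, we also have $X=\mathrm{id}$ on the boundary elements. Therefore
$$\|D_1'p\|+\|D_2'p\|\le C(\|G'p\|+\|p\|)\le C\Lambda\|p\|$$
on a space of dimension $n$. The norms in $x$ and in $\xi$ are equivalent. In the latter, the eigenvalues of $D_1'^*D_1'+D_2'^*D_2'$ are sums of two one-dimensional eigenvalues. Lemma 1(d) and the min-max principle give $n\le C\Lambda^2$. For large $\Lambda$ this is less than $\lfloor\Lambda^3\rfloor$, which proves the claim.

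Now remove the frequencies within $\theta/(2C\Lambda)$ of the imaginary parts of these eigenvalues. The removed set has measure at most $\theta\Lambda$. At any remaining $\omega\in[\Lambda,2\Lambda]$, each eigenvalue in $\mathcal R$ contributes at least $c\theta^2\omega^{-4}$ to the minimum defining $\varepsilon$. Every other eigenvalue contributes at least $\min\{\omega^{-4},\alpha/4\}$. ∎

### 3.3. Supporting Lemmas

We begin with the one-dimensional scheme. Let $\hat D(\vartheta)$ be the matrix by which the central flux operator $hD$ acts on functions equal to $e^{ij\vartheta}v$ on element $j$.

**Lemma 1.** *(a) If (2) holds, then*
$$a_+-a_-=\langle q,1\rangle,\qquad b_++b_-=\langle q,L_P\rangle,\qquad\|v-a_++b_+L_P\|\le C\|q\|,$$
$$2\Re\langle q,v\rangle=(|a_+|^2-|b_+|^2)-(|a_-|^2-|b_-|^2).$$

*(b) The matrix $\hat D(\vartheta)$ is skew-Hermitian. The kernels of $\hat D(0)$ and $\hat D(\pi)$ are spanned by $1$ and $L_P$, respectively. The small eigenvalues of $\hat D(k)$ and $\hat D(\pi+k)$ are $ik+O(k^2)$ and $-isk+O(k^2)$.*

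*(c) For small $\zeta\in\mathbb C$, equation (2) with $q=\zeta v$ has a unique solution for each $(a_+,b_+)$. It satisfies $\|v\|\le C|(a_+,b_+)|$ and $(a_-,b_-)=\mathsf T(\zeta)(a_+,b_+)$, where $\|\mathsf T(\zeta)^j\|\le Ce^{Cj|\Re\zeta|}$ for $j\ge0$.*

*(d) Let $D'$ be the central flux derivative on the uniform mesh of $(-1,1)$, with its values on the last element deleted. For $R\ge1$, the operator $D'^*D'$ has at most $CR$ eigenvalues in $[0,R^2]$.*

*Proof.* Both rules are exact in degree $2P-1$, and $L_P(\pm1)=1$. The three identities in (a) follow by taking $\varphi=1$, $L_P$ and $v$. The polynomial $\tilde v=v-a_++b_+L_P$ satisfies
$$\tilde v(1)=0,\qquad\langle\tilde v',\varphi\rangle=\langle q,\varphi\rangle-\langle q,L_P\rangle\bar\varphi(-1),$$
which gives the inequality.

In (b) we have $(a_-,b_-)=e^{-i\vartheta}(a_+,b_+)$ and $\hat Dv=2q$. Skew-symmetry and the kernels follow from (a). Let $2\zeta=O(k)$ be the small eigenvalue, so that $q=\zeta v$. The first identity at $\vartheta=k$ and the second at $\vartheta=\pi+k$ give, respectively,
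$$1-e^{-ik}=2\zeta+O(\zeta^2),\qquad1-e^{-ik}=-2\zeta/s+O(\zeta^2).$$

In (c), uniqueness and the bound on $v$ follow from (a). Existence follows because the linear system for $(v,b_-)$ is square. The matrix $\mathsf T$ is analytic with $\mathsf T(0)=\operatorname{diag}(1,-1)$, so it can be diagonalized analytically near zero. For imaginary $\zeta$ it preserves the form $|a|^2-|b|^2$, which is nonzero on both eigenvectors. Its eigenvalues then have modulus one. For general small $\zeta$, their moduli are therefore at most $1+C|\Re\zeta|$.

For (d), let $h\le\ell\le1$, and group all elements but the last into $O(1/\ell)$ blocks of length at most $\ell$. Require $v=0$ on the last element and $a_+=b_+=0$ at the right end of each block. These are $O(1/\ell)$ linear conditions. By (a), the norm of $v$ on any element is at most $C\sum\|q\|$, summed over its block. Cauchy–Schwarz then gives $\|v\|\le C\ell\|D'v\|$. Take $\ell=c/R$ and apply the min-max principle. If $c/R<h$, the whole space has dimension $O(R)$. ∎

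Next we construct the mesh. Put $\gamma=2\sqrt2\,s$, which is a quadratic irrational.

**Lemma 2.** *For every $\eta>0$ there is a mesh map with $\|X-\mathrm{id}\|_{C^1}\le\eta$, and an annulus in $\Omega$ with coordinates $|r|\le r_0<1$ and $\phi\in\mathbb R/2\pi\mathbb Z$, on which*
$$g=dr^2+\gamma^{-2}\cos^2r\,d\phi^2. \tag{5}$$

*Proof.* *Step 1: the available metrics.* By (3), a tangent vector $v$ has length $|v|_g=|\Theta v|$. Here $\Theta$ has eigenvalue $-1/s$ on $\partial X/\partial\xi_1$ and eigenvalue $1$ on $\partial X/\partial\xi_2$. Only the directions of these two vectors matter. Write the directions as $(1,t_1)$ and $(t_2,1)$. In the coordinates $x$, the metric is then a matrix $\mathsf g(t)=\Theta^T\Theta$ of determinant $s^{-2}$.

If $\vartheta$ is the angle between the two directions, then
$$\operatorname{tr}\mathsf g=\frac{(1+1/s)^2}{\sin^2\vartheta}-\frac2s .$$
When the directions are not orthogonal, varying $\vartheta$ changes the trace to first order. Rotating both directions preserves the trace. It changes $\mathsf g$ to first order, because $s>1$ implies that $\mathsf g$ is not scalar. So at every nonorthogonal pair, $\mathsf g$ is a local diffeomorphism into the surface of positive matrices with determinant $s^{-2}$. Fix such a pair $t^0$, as close to zero as we wish.

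*Step 2: the annulus.* Let $(\varrho,\phi)$ be the polar coordinates of $\mathsf g(t^0)^{1/2}x$. Since $\mathsf g(0)=\operatorname{diag}(s^{-2},1)$ and $s/\gamma<1/2$, the ellipse $\varrho=1/\gamma$ lies in $|x|<1/2$. Near the ellipse, define $r$ by
$$\varrho^2=\gamma^{-2}+2\gamma^{-1}\sin r .$$
Let $g_*$ be the right side of (5). Its area form is
$$\gamma^{-1}\cos r\,dr\,d\phi=\varrho\,d\varrho\,d\phi=s^{-1}dx,$$
so its matrix has determinant $s^{-2}$. On the ellipse $dr=d\varrho$, so $g_*=\mathsf g(t^0)$ there. By Step 1, $g_*=\mathsf g(t^*(x))$ near the ellipse, where $t^*$ is smooth and equals $t^0$ on the ellipse.

Take $\chi\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$, and define on $\mathbb R^2$
$$t(x)=t^0+\chi(r/r_0)\,\big(t^*(x)-t^0\big).$$
Then $|t-t^0|\le C_0r_0$ and $|\nabla t|\le C_0$. Here and below, $C_0$ depends on $t^0$ but not on the small number $r_0$.

*Step 3: the coordinates.* Let $\tilde\xi_2$ be constant along the solutions of $dx_2/dx_1=t_1(x)$ and equal to $x_2$ on $x_1=0$. Then
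$$\partial_2\tilde\xi_2=\exp\Big(-\int_0^{x_1}\partial_2t_1\Big),\qquad\partial_1\tilde\xi_2=-t_1\,\partial_2\tilde\xi_2,$$
where the integral is taken along the solution curve.

For $|x_1|\le1$, this curve stays within $C_0r_0$ of a straight line. A line meets the $C_0r_0$-neighborhood of an ellipse in a set of length $O(\sqrt{r_0})$. Since $\nabla t$ vanishes outside the ring $|r|\le2r_0$, the integral is at most $C_0\sqrt{r_0}$ in modulus. Define $\tilde\xi_1$ in the same way from $dx_1/dx_2=t_2(x)$. We obtain
$$\|\tilde\xi-\mathrm{id}\|_{C^1(\Omega)}\le C|t^0|+C_0\sqrt{r_0}.$$

Finally, set $\xi=x+\tilde\chi(x)(\tilde\xi-x)$, where $\tilde\chi\in C_c^\infty(\Omega)$ is fixed and equals one on $|x|\le1/2$. Choose first $t^0$ and then $r_0$ small. Then $x\mapsto\xi$ is a diffeomorphism whose inverse $X$ is a mesh map within $\eta$ of the identity. On $|r|\le r_0$ the mesh directions are given by $t^*$, so $g=g_*$ there. ∎

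The next lemma shows that parasitic waves obey a scalar equation to all orders in $h$.

**Lemma 3.** *For any mesh map there are real differential operators $\ell_2,\ell_4,\dots$, symmetric in $L^2(\Omega,g)$, such that $\ell_j$ has order at most $j$ and $\ell_2=-\Delta_g+V$ with $V$ smooth. They have the following property.*

*Let $N\ge2$ be even, and put $H_N=\ell_2+h^2\ell_4+\dots+h^{N-2}\ell_N$. Suppose $\omega\ge1$, $|\tau|\le2\omega$, and $f$ is supported in a fixed compact subset of $\Omega$, with*
$$\|f\|_{L^2(\Omega,g)}=1,\qquad\|f\|_{H^m}\le C_m\omega^m\ \ (m\ge0),\qquad\|(H_N-\tau^2)f\|_{L^2}\le\omega^{-2N}. \tag{6}$$
*If $\omega h$ is small enough, there is $p\in V_h$, vanishing in a fixed neighborhood of $\partial\Omega$, with $\|p\|\ge1/2$ and*
$$\|(G^*G-\tau^2)p\|\le C\big(\omega^{3-N}+\omega^4(\omega h)^{N-1}\big).$$

*Proof.* *Step 1: a difference operator.* Parametrize the element with center $\xi$ by $X(\xi+hy/2)$, $y\in[-1,1]^2$. Its mass matrix on $\mathbb P_P\otimes\mathbb P_P$ is $\frac14h^2\mathsf M(\xi,h)$, where $\mathsf M$ is smooth and $\mathsf M(\xi,0)=\det X'(\xi)\,I$.

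For $\mathbf f\in C_c^\infty(\Omega;\mathbb P_P\otimes\mathbb P_P)$, define $\mathcal I\mathbf f\in V_h$ on the element with index $j=(j_1,j_2)$ and center $\xi^j$ by
$$\mathcal I\mathbf f=2(-1)^{j_1}\mathsf M(\xi^j,h)^{-1/2}\mathbf f(\xi^j).$$
Then $\|\mathcal I\mathbf f\|^2=h^2\sum_j|\mathbf f(\xi^j)|^2$. Away from the boundary, $hG\mathcal I=\mathcal I\mathsf G$, where
$$\mathsf G\mathbf f(\xi)=\sum_{l\in\mathbb Z^2,\ |l|\le1}C_l(\xi,h)\,\mathbf f(\xi+hl).$$
The matrices $C_l$ are real and smooth, also for zero and small negative $h$. The adjoint of such an operator is given by the same formula on the lattice and in $L^2(d\xi)$. Hence $h^2G^*G\,\mathcal I=\mathcal I\mathsf K$ with $\mathsf K=\mathsf G^*\mathsf G$.

Let $\mathsf R\varphi(y)=\varphi(-y)$. The substitution $(h,y,l)\mapsto(-h,-y,-l)$ fixes the points $\xi+hy/2$ and $\xi+hl$. It reverses the derivatives and normals in $y$. Therefore $\mathsf G(-h)=-\mathsf R\mathsf G(h)\mathsf R$ and $\mathsf K(-h)=\mathsf R\mathsf K(h)\mathsf R$.

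Call a formal series $\sum h^j\mathsf Q_j$ *admissible* if each $\mathsf Q_j$ is a real matrix differential operator of order at most $j$ with $\mathsf R\mathsf Q_j\mathsf R=(-1)^j\mathsf Q_j$. Admissible series are closed under products and adjoints. The Taylor series $\sum h^j\mathsf K_j$ of $\mathsf K$ is admissible and symmetric.

The frozen symbol of $\mathsf G$ is
$$\hat{\mathsf G}(\xi,k)=\sum_lC_l(\xi,0)e^{il\cdot k}=\nabla\xi_1\,\hat D(\pi+k_1)\otimes I+\nabla\xi_2\,I\otimes\hat D(k_2).$$
By Lemma 1(b), the kernel of $\mathsf K_0(\xi)$ is spanned by a fixed unit vector $e$ proportional to $L_P\otimes1$, and $\mathsf Re=e$. By the same lemma, the small eigenvalue of $\hat{\mathsf G}^*\hat{\mathsf G}$ is $|k|_g^2+O(|k|^3)$.

*Step 2: decoupling.* Let $\mathsf P$ be the orthogonal projection on $e$. Let $\mathsf K_0^+$ be the pseudoinverse of $\mathsf K_0$, which is smooth in $\xi$. Suppose the terms of the series below order $j$ commute with $\mathsf P$, and let $\mathsf W$ be the coefficient of $h^j$. Put
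$$\mathsf S_j=\mathsf P\mathsf W\mathsf K_0^+-\mathsf K_0^+\mathsf W\mathsf P .$$
Then $h^j\mathsf S_j$ is admissible and skew-symmetric. Conjugation by $\exp(h^j\mathsf S_j)$ leaves the lower terms unchanged and adds to $\mathsf W$ the term
$$[\mathsf K_0,\mathsf S_j]=-(I-\mathsf P)\mathsf W\mathsf P-\mathsf P\mathsf W(I-\mathsf P).$$
The new coefficient commutes with $\mathsf P$. Induction gives an admissible, formally unitary series $\mathsf U=I+O(h)$ and real symmetric scalar operators $\tilde\ell_j$, of order at most $j$, such that
$$\mathsf K\,\mathsf Ue=\mathsf Ue\sum_jh^j\tilde\ell_j . \tag{7}$$
Here $\tilde\ell_0=0$. Since $\mathsf Re=e$, admissibility forces $\tilde\ell_j=0$ for odd $j$.

Keep only the derivatives of order $j$ in each coefficient of $h^j$, and replace $h\partial_\xi$ by $ik$. This operation respects products. It turns (7) into the formal eigenvalue equation for the simple small eigenvalue of $\hat{\mathsf G}^*\hat{\mathsf G}$. So $\tilde\ell_2$ has principal symbol $|k|_g^2$.

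Write the area form of $g$ as $\rho^2d\xi$, and set $\ell_j=\rho^{-1}\tilde\ell_j\rho$. These operators are symmetric in $L^2(\Omega,g)$. The operator $\ell_2+\Delta_g$ is real, symmetric and of order at most one. It is therefore multiplication by a function $V$.

*Step 3: estimates.* Let $U_N$ be the series $\mathsf Ue\rho$ truncated after $h^N$. Set $\mathbf f=U_Nf$ and $p=\mathcal I\mathbf f$. We have $\|\mathbf f\|_{L^2(d\xi)}=1+O(\omega h)$. The piecewise constant interpolant of $\mathbf f$ differs from it in $L^2$ by at most $C(h\|\mathbf f\|_{H^1}+h^2\|\mathbf f\|_{H^2})=O(\omega h)$. Hence $\|p\|\ge1/2$.

Sobolev embedding gives $\|f\|_{C^j}\le C\omega^{j+2}$. By (7) and Taylor's theorem,
$$\|h^{-2}\mathsf K\mathbf f-U_NH_Nf\|_\infty\le Ch^{-2}\omega^2(\omega h)^{N+1}=C\omega^4(\omega h)^{N-1}.$$
The function $(H_N-\tau^2)f$ has $H^{2m}$ norm $O(\omega^{2m+2})$. Interpolation with (6) bounds its $H^m$ norm by $C\omega^{m+1-N}$. Thus $\|U_N(H_N-\tau^2)f\|_\infty\le C\omega^{3-N}$. Since $\mathcal I$ is uniformly bounded from the maximum norm to $V_h$, the lemma follows. ∎

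It remains to solve (6). The corrections in $H_N$ may shift frequencies by as much as $\omega^3h^2$, which need not be small. We therefore remove them by averaging to high order. The irrationality of $\gamma$ is used twice: it makes the averaging possible, and it spreads the resulting frequencies evenly.

**Lemma 4.** *Let $X$ be as in Lemma 2, fix an even $N\ge2$, and assume (H1). For every large $\omega$ there are $f$, supported in the annulus, and $\tau\in\mathbb R$ that satisfy (6) and*
$$|\tau-\omega|\le C(\omega h+\omega^{-1}).$$

*Proof.* Put $\hbar=1/\omega$ and $\sigma=\omega^2h^2+\omega^{-2}$. By (H1), $\sigma$ is bounded by a positive power of $\hbar$.

Extend (5) to a metric $dr^2+b(r)^2d\phi^2$ on a torus, with $0<b<\gamma^{-1}\cos r_0$ outside the annulus. On this torus let $Q_0=\hbar^2(-\Delta_g+\frac14)$. For $|r|\le r_0/2$ we can write
$$\hbar^2H_N=Q_0+\sigma W,$$
where $W$ is a symmetric operator on the torus, polynomial in $\hbar\partial$, with coefficients bounded in $C^\infty$.

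*Step 1: the geodesic flow.* On the cotangent bundle set
$$I_1=k_\phi,\qquad I_2=|k|_g-\gamma k_\phi .$$
Let $\mathcal C$ be the open cone where $I_1>0$, $I_2>0$ and $\gamma I_1>\cos(r_0/4)(\gamma I_1+I_2)$. Since $k_\phi\le b(r)|k|_g$, the set $I^{-1}(\mathcal C)$ lies over $|r|<r_0/4$.

The annulus is locally the unit sphere, with latitude $r$ and longitude $\phi/\gamma$. After length $2\pi$, a geodesic in $I^{-1}(\mathcal C)$ therefore returns to the same $(r,k_r)$, with $\phi$ increased by $2\pi\gamma$. So the Hamiltonian flows of $I_1$ and $I_2$ commute and are $2\pi$-periodic. Over $\mathcal C$, the map $I$ is a submersion whose fibers are single orbits of this torus action.

Let $w\in C_c^\infty(I^{-1}(\mathcal C))$ be real, with Fourier components $w_l$, $l\in\mathbb Z^2$, under the action. Then $w_0=\bar w\circ I$ for some $\bar w\in C_c^\infty(\mathcal C)$. Since $|k|_g=\gamma I_1+I_2$, the real function
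$$y=-\sum_{l\ne0}\frac{w_l}{2i|k|_g(\gamma l_1+l_2)}\qquad\text{satisfies}\qquad\{|k|_g^2,y\}+w=\bar w\circ I. \tag{8}$$
The series converges in $C^\infty$ because $|\gamma l_1+l_2|\ge c/|l|$. Bounded families of $w$ give bounded families of $y$ and $\bar w$.

*Step 2: the normal form.* Let $\Psi$ be the class of semiclassical pseudodifferential operators whose symbols are bounded in $C^\infty$, and whose microsupports lie in a compact subset of $I^{-1}(\mathcal C)$, uniformly in $\omega$ and $h$. We use the standard calculus [19, Ch. 14], [20, Ch. 8], and in particular the following two facts.

- Operators in $\Psi$ map $L^2$ to $H^m$ with norm $O(\hbar^{-m})$. If $Y\in\Psi$ and $Q$ is pseudodifferential, then $\delta_YQ=\frac i\hbar[Q,Y]$ belongs to $\Psi$. Its principal symbol is the Poisson bracket of those of $Q$ and $Y$, and its microsupport lies in that of $Q$.
- For $\Phi$ in a bounded subset of $C_c^\infty(\mathcal C)$, define $\Phi(\hat I)$ by the joint functional calculus of the commuting operators $\hat I_1=-i\hbar\partial_\phi$ and $Q_0$, with $\hat I_2=Q_0^{1/2}-\gamma\hat I_1$. Then $\Phi(\hat I)\in\Psi$ has principal symbol $\Phi\circ I$. It is microlocally zero, or the identity, where $\Phi\circ I$ is locally zero, or one.

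For self-adjoint $Y\in\Psi$ and $0<t\le\sigma$, Taylor's formula gives, for every $n\ge1$,
$$e^{-itY/\hbar}Qe^{itY/\hbar}=\sum_{l<n}\frac{t^l}{l!}\delta_Y^lQ+O_{L^2\to L^2}(\sigma^n). \tag{9}$$

Fix a closed disc $\mathcal D\subset\mathcal C$ whose center $I^0$ satisfies $\gamma I_1^0+I_2^0=1$. Choose real $\chi_1,\chi_2\in C_c^\infty(\mathcal C)$ with $\chi_1=1$ near $\mathcal D$ and $\chi_2=1$ near $\operatorname{supp}\chi_1$. Put $W_0=\chi_2(\hat I)W\chi_2(\hat I)$ and $N'=2N+3$. We claim that for each $j$ there is a unitary $\mathcal U_j$ with
$$\mathcal U_j^*(Q_0+\sigma W_0)\,\mathcal U_j=Q_0+\sigma\Phi_j(\hat I)+\sigma(\sigma+\hbar)^jW_j+O(\hbar^{N'}). \tag{10}$$
Here $W_j\in\Psi$ is self-adjoint, and $\Phi_j$ is real and bounded in $C_c^\infty(\mathcal C)$.

For $j=0$ this holds with $\Phi_0=0$. Given (10), solve (8) with $w$ the principal symbol of $W_j$. Let $Y\in\Psi$ be self-adjoint with principal symbol $y$. Then
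$$\delta_YQ_0+W_j-\bar w(\hat I)\in\hbar\Psi .$$
Conjugate (10) as in (9), with $t=\sigma(\sigma+\hbar)^j$ and $n$ large. Apart from $t\,\delta_YQ_0$ and an $O(\hbar^{N'})$ remainder, all new terms lie in $\sigma t\Psi$. This gives (10) for $j+1$, with $\Phi_{j+1}=\Phi_j+(\sigma+\hbar)^j\bar w$.

After finitely many steps, the $W_j$ term is itself $O(\hbar^{N'})$. We write $\mathcal U$ and $\Phi$ for the result.

*Step 3: quasimodes.* For integers $m\ge1$ and $n\ge0$, consider
$$e^{im\phi}(\cos r)^{\gamma m}\,C_n^{(\gamma m+1/2)}(\sin r),\qquad|r|<\pi/2,$$
where the last factor is a Gegenbauer polynomial. For the metric (5), this is an eigenfunction of $-\Delta_g+\frac14$ with eigenvalue $\nu_{mn}^2$, where
$$\nu_{mn}=\gamma m+n+\tfrac12 .$$

Suppose $I_{mn}=\hbar(m,n+\frac12)$ lies in $\mathcal D$. Then the potential $\hbar^2(\gamma^2m^2/\cos^2r-\nu_{mn}^2)$ in the radial equation is at least $c>0$ for $|r|\ge r_0/4$. By Agmon's estimate, the normalized eigenfunction and its gradient are exponentially small in $L^2(|r|\ge r_0/3)$.

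Multiply the eigenfunction by a cutoff $\chi_0(r)$, equal to one for $|r|\le r_0/3$ and supported in $|r|<r_0/2$, and normalize. We get a function $\psi$ on the torus with
$$\hat I_1\psi=\hbar m\psi,\qquad(Q_0-\hbar^2\nu_{mn}^2)\psi=O(\hbar^\infty).$$
By the spectral theorem, $\Phi(\hat I)\psi=\Phi(I_{mn})\psi+O(\hbar^\infty)$. Hence (10) gives
$$(Q_0+\sigma W_0-E_{mn})\,\mathcal U\psi=O(\hbar^{N'}),\qquad E_{mn}=\hbar^2\nu_{mn}^2+\sigma\Phi(I_{mn}).$$

Let $Z$ be an operator of order zero whose microsupport misses $I^{-1}(\mathcal D)$. By (9), $\mathcal U^*Z\mathcal U$ is another such operator, up to any power of $\hbar$. Also $\psi=\chi(\hat I)\psi+O(\hbar^\infty)$ for every cutoff $\chi$ equal to one on $\mathcal D$. It follows that $Z\mathcal U\psi=O(\hbar^\infty)$.

Put $Z_0=\chi_0(r)\chi_1(\hat I)$, and apply this to $Z=1-Z_0$ and to $Z=[Q_0+\sigma W_0,Z_0]$. Note also that $(W-W_0)Z_0=O(\hbar^\infty)$. The function $f=Z_0\,\mathcal U\psi$ thus has norm $1+O(\hbar^\infty)$ and satisfies
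$$(\hbar^2H_N-E_{mn})f=O(\hbar^{N'}).$$
It is supported in $|r|<r_0/2$, and the Sobolev bounds hold because $Z_0\in\Psi$. After normalization, it satisfies (6) with $\tau=\tau_{mn}=\omega\sqrt{E_{mn}}$.

*Step 4: the choice of $m$ and $n$.* We have $\tau_{mn}=\nu_{mn}+\sigma\omega\,\tilde\Phi(I_{mn})$, with $\tilde\Phi$ bounded in $C^1(\mathcal D)$. As long as the indices correspond to points of $\mathcal D$, this gives $\tau_{mn}=\nu_{mn}+o(\omega)$ and
$$\tau_{m+j,n+l}-\tau_{mn}=\gamma j+l+O\big(\sigma(|j|+|l|)\big). \tag{11}$$

Fix $m=\lfloor\omega I_1^0\rfloor$. As $I_{mn}$ crosses $\mathcal D$, the number $\tau_{mn}$ passes from below $\omega$ to above $\omega$ in steps of size $1+O(\sigma)$. So $|\tau_{mn}-\omega|\le1$ for some $n$, and then $I_{mn}=I^0+o(1)$.

Let $J=\lfloor c\sigma^{-1/2}\rfloor$, so that $J\le c\omega$. Since $\gamma$ has bounded partial quotients, the points $\gamma j$ with $0\le j\le J$ are $C/J$-dense modulo one. Hence there are integers $j,l=O(J)$ with
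$$|\tau_{mn}+\gamma j+l-\omega|\le C/J .$$
For small $c$, the point $I_{m+j,n+l}$ still lies in $\mathcal D$. By (11),
$$|\tau_{m+j,n+l}-\omega|\le C(J^{-1}+\sigma J)\le C\sqrt\sigma ,$$
which is the required bound. ∎

The last lemma was used for GMRES.

**Lemma 5.** *There is an absolute $c>0$ with the following property. Let $1\le n\le c/\Delta$, and suppose each point of $[7/8,9/8]$ is within $3\Delta$ of a finite set $\mathcal Y\subset\mathbb C$. Then every polynomial $q$ of degree at most $n$ satisfies*
$$\max_{y\in\mathcal Y}|q(\hat\beta(iy))|\ge\tfrac34|q(1)| .$$

*Proof.* Assume $q(1)=1$. For a constant $b>0$, set
$$\Phi(y)=q(\hat\beta(iy))\,e^{-bn(y-1)^2},\qquad m=\max_{[3/4,5/4]}|\Phi|\ge1 .$$
On the arc $\hat\beta(i[15/16,17/16])$, which has positive capacity, we have $|q|\le me^{bn/256}$. The Bernstein–Walsh inequality [21] gives an absolute $C_1$ such that
$$|q(\hat\beta(iy))|\le C_1^n\,m\,e^{bn/256}\qquad\text{for complex } y \text{ with } |y-1|\le1/4 .$$
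Fix $b$ with $C_1e^{-3b/256}<1$. Then $|\Phi|<m$ at real points with $1/8\le|y-1|\le1/4$. So the maximum is attained at some $y_*\in[7/8,9/8]$.

We have $|\Phi|\le C_2^nm$ on the disc $|y-1|\le1/4$, and $|\Phi|\le m$ on its real diameter. The two-constants theorem [21], applied in each half disc, gives $|\Phi(y)|\le me^{Cn|\Im y|}$ for $|y-1|\le3/16$. Cauchy's estimate then gives $|\Phi'|\le Cnm$ within distance $1/(32n)$ of $y_*$. For $y\in\mathcal Y$ within $3\Delta$ of $y_*$, we conclude that
$$|q(\hat\beta(iy))|\ge m(1-Cn\Delta)\,e^{-9bn\Delta^2}\ge3/4$$
when $c$ is small. ∎

## 4. Conclusions

The convergence theorem of [5] cannot be strengthened to an $O(\omega)$ bound for all stable, well resolved discretizations of nontrapping problems. For the central flux DG method of even degree, a $C^1$-small deformation of the mesh reduces the gap from at least $c/\omega$ to at most $C(h^2+\omega^{-4})$, at every large frequency satisfying (H1). When $h\le\omega^{-2}$, the gap has exact order $\omega^{-4}$ at most frequencies, and GMRES needs at least $c\omega^2$ steps for worst-case data.

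A general $O(\omega)$ theorem will therefore need a hypothesis on the parasitic waves of the scheme, for example that they are damped or that their own metrics are nontrapping. Odd degrees, unstructured meshes and the size of the effect at moderate frequencies are not settled here.

## References

1. D. Appelö, F. Garcia, O. Runborg, *WaveHoltz: iterative solution of the Helmholtz equation via the wave equation*, SIAM J. Sci. Comput. 42 (2020).
2. D. Appelö, W. D. Henshaw, Z. Peng, *Numerical study of eigenvector deflation to accelerate the WaveHoltz method*, arXiv:2606.31842.
3. F. Garcia, D. Appelö, O. Runborg, *Extensions and analysis of an iterative solution of the Helmholtz equation via the wave equation*, arXiv:2205.12349.
4. O. Runborg, E. Backman, *Convergence of the Waveholtz iteration on $\mathbb R^d$*, arXiv:2510.15606.
5. A. Rotem, O. Runborg, D. Appelö, *Convergence of the semi-discrete WaveHoltz iteration*, arXiv:2407.06929.
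6. J. W. Banks, W. D. Henshaw, N. Le, D. W. Schwendeman, *Notes on eigenvalue problems associated with a wave equation on open domains*, arXiv:2612.01808.
7. P. Marchand, J. Galkowski, A. Spence, E. A. Spence, *Applying GMRES to the Helmholtz equation with strong trapping: how does the number of iterations depend on the frequency?*, arXiv:2102.05367.
8. L. N. Trefethen, *Group velocity in finite difference schemes*, SIAM Rev. 24 (1982).
9. F. Q. Hu, H. L. Atkins, *Eigensolution analysis of the discontinuous Galerkin method with nonuniform grids I*, J. Comput. Phys. 182 (2002).
10. M. Ainsworth, *Dispersive and dissipative behaviour of high order discontinuous Galerkin finite element methods*, J. Comput. Phys. 198 (2004).
11. A. Marica, E. Zuazua, *Propagation of 1D waves in regular discrete heterogeneous media: a Wigner measure approach*, Found. Comput. Math. 15 (2015).
12. U. Biccari, A. Marica, E. Zuazua, *Propagation of one and two-dimensional discrete waves under finite difference approximation*, arXiv:1806.09313.
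13. J. R. Schrieffer, P. A. Wolff, *Relation between the Anderson and Kondo Hamiltonians*, Phys. Rev. 149 (1966).
14. A. Weinstein, *Asymptotics of eigenvalue clusters for the Laplacian plus a potential*, Duke Math. J. 44 (1977).
15. Y. Colin de Verdière, *Quasi-modes sur les variétés riemanniennes*, Invent. Math. 43 (1977).
16. D. Bambusi, B. Grébert, A. Maspero, D. Robert, *Growth of Sobolev norms for abstract linear Schrödinger equations*, J. Eur. Math. Soc. 23 (2021).
17. E. B. Davies, B. Simon, *Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle*, J. Approx. Theory 141 (2006).
18. A. Greenbaum, L. Gurvits, *Max-min properties of matrix factor norms*, SIAM J. Sci. Comput. 15 (1994).
19. M. Zworski, *Semiclassical Analysis*, American Mathematical Society, 2012.
20. M. Dimassi, J. Sjöstrand, *Spectral Asymptotics in the Semi-Classical Limit*, Cambridge University Press, 1999.
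21. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
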